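# The Approximation Threshold of the k-Server Disconnection Problem for Fixed k

Claude

*Autonomous unpublished manuscript*

An attacker removes edges from a network in which $k$ servers supply distinct services. He pays for each removed edge and collects the utility that the users lose. Maximizing his net gain is the *k-server disconnection problem*, for which Hong and Choi gave a $\left(\frac12+\frac1{2^{k+1}-2}\right)$-approximation. Assuming P $\ne$ NP, we determine the best constant approximation factor for every fixed $k\ge2$. It is $\rho_k=\frac12+\frac1{2k}$ for odd $k$ and $\rho_k=\frac12+\frac1{2k+2}$ for even $k$. This factor is attained with $2^{k-1}$ min-cut computations, and no larger constant is attainable in polynomial time, even with unit costs and 0–1 utilities. Under the Strong Exponential Time Hypothesis, the base 2 in the running time cannot be lowered for any positive factor. We also show that the directed problem has no polynomial time approximation for any fixed $k\ge 2$, unless P = NP.

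**Keywords:** server–network disconnection; approximation threshold; inapproximability; hitting set; minimum cut

## 1. INTRODUCTION

Suppose that $k$ servers offer different services over a network, and that every node attaches a utility to each service. An attacker may destroy edges at given costs. Whenever he separates a node from a server, he gains the corresponding utility. His objective is the total gain minus the total cost.

This model is due to Hong and Choi [9], who treated two servers earlier in [2]. It descends from the single-source attack model of Cunningham [3]. Hong and Choi showed that, unless P = NP, the problem cannot be approximated when $k$ is part of the input, and cannot be approximated within some unspecified constant smaller than 1 when $k\ge2$ is fixed. They also proved that the best partition of the nodes into two sets is a $\left(\frac12+\frac1{2^{k+1}-2}\right)$-approximation, and that it can be found with $O(2^k)$ min-cuts. (Finding this partition is a max-cut problem with signed weights; see McCormick et al. [13] for the polynomial cases of that problem.) They left two questions open: whether the factor can be improved, and how well the directed problem can be approximated. Myung [14] later solved the problem exactly on rings. We know of no later improvement of either bound for general graphs.

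In this paper, we close the gap between the two bounds. Let

$$
\rho_k=\frac{\lfloor (k+1)^2/4\rfloor}{\binom{k+1}{2}}=
\begin{cases}
\frac12+\frac1{2k}, & k \text{ odd},\\[2pt]
\frac12+\frac1{2k+2}, & k \text{ even}.
\end{cases}
\tag{1}
$$

We first prove that, for every fixed $k\ge2$ and $\epsilon>0$, a polynomial time $(\rho_k+\epsilon)$-approximation implies P = NP (Theorem 2.5). For odd $k\ge3$, even an arbitrarily small strict improvement on $\rho_k$ implies P = NP (Corollary 2.8). The reductions rest on the fact that the slack of a triangle inequality through a server can be subtracted from the objective. Such penalties make it hard to place any three of $k+1$ designated nodes in different parts profitably. They also show that, under the Strong Exponential Time Hypothesis (SETH), no positive factor is attainable in time $(2-\epsilon)^k$ times a polynomial (Theorem 2.9). A separate reduction answers the question on directed networks (Theorem 2.11).

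We then show that the factor $\rho_k$ is attained (Theorem 3.1). The algorithm is that of Hong and Choi, and the improvement lies in its analysis. They average over all ways of merging the parts of an optimal solution into two sets. We average over the balanced ways only, a classical device for the max-cut problem (see, e.g., [11]). The resulting factor is strictly larger for every $k\ge3$, and its excess over $\frac12$ is of order $1/k$ instead of $2^{-k}$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Factor in [9] | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 | 64/127 |
| Threshold $\rho_k$ | 2/3 | 2/3 | 3/5 | 3/5 | 4/7 | 4/7 |

For $k=2$, the constant $\frac23$ of [9] is thus optimal unless P = NP. Here an additional step still gives a strict improvement, to $\frac23+\frac{2}{27(m+n)}$ on a graph with $n$ nodes and $m$ edges (Theorem 3.2).

The problem and our notation are defined below. Section 2 contains the lower bounds, Section 3 the approximation guarantees, and Section 4 the remaining questions.

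### 1.1. Problem Formulation

**Problem 1.1** (The $k$-server disconnection problem). *We are given a connected undirected graph $G=(N,E)$, servers $K=\{s_1,\dots,s_k\}\subseteq N$, costs $c_e\in\mathbb Z_+$ for $e\in E$, and utilities $d_i^s\in\mathbb Z_+$ for $i\in N$ and $s\in K$. For $F\subseteq E$, let $\mathrm{dscn}(F)$ be the sum of $d_i^s$ over the pairs $(i,s)$ that are disconnected in $G\setminus F$. Find $F$ maximizing $\mathrm{dscn}(F)-c(F)$.*

We write $n=|N|$, $m=|E|$, and $d_i(Q)=\sum_{s\in Q}d_i^s$ for $Q\subseteq K$. The optimal value $z^*$ is nonnegative, since $F=\emptyset$ is feasible. An *$\alpha$-approximation* returns a solution of value at least $\alpha z^*$. Edges of cost zero do not affect $z^*$, so we may use them to make a constructed graph connected.

### 1.2. A Partition Formulation

Given a partition $\mathcal N$ of $N$, with empty parts allowed, write $u\sim v$ if $u$ and $v$ lie in the same part. Put $\delta(u,v)=0$ if $u\sim v$, and $\delta(u,v)=1$ otherwise. Define

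$$
z(\mathcal N)=\sum_{s\in K}\sum_{i\in N}d_i^s\,\delta(i,s)-\sum_{(u,v)\in E}c_{uv}\,\delta(u,v).
\tag{2}
$$

Removing the edges between different parts gives a solution of value at least $z(\mathcal N)$. Conversely, the components of $G\setminus F$ form a partition of value at least $\mathrm{dscn}(F)-c(F)$. Hence Problem 1.1 is equivalent to maximizing (2), both exactly and approximately.

Merging two parts that contain no server does not decrease (2). Thus some optimal partition has at most one nonempty part without a server, and so at most $k+1$ nonempty parts.

## 2. RELATED PROBLEMS AND TIGHT INAPPROXIMABILITY

Let $u,v,s$ be distinct nodes, where $s$ is a server. We say that a partition satisfies the *rule* $[u;v,s]$ if $u\sim v$ or $u\sim s$. The *penalty* of this rule is

$$
\pi=\delta(u,v)+\delta(u,s)-\delta(v,s).
$$

**Lemma 2.1.** *The penalty is zero if the rule is satisfied, and at least one otherwise.*

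**Proof.** If $u\sim v$, then $\delta(u,v)=0$ and $\delta(u,s)=\delta(v,s)$. The case $u\sim s$ is symmetric. If neither holds, then $\pi=2-\delta(v,s)\ge1$. ∎

To *impose the rule with weight $M$* is to add $M$ to the costs of the edges $(u,v)$ and $(u,s)$, creating them if necessary, and to add $M$ to the utility $d_v^s$. This subtracts exactly $M\pi$ from the value of every partition. Note that it introduces no additive constant, which would spoil the ratios below.

**Problem 2.2** (Hitting set problem). *Given a finite set $U$ and a nonempty family $\mathcal S$ of nonempty subsets of $U$, find a smallest subset of $U$ that meets every member of $\mathcal S$.*

This problem is equivalent to set cover. By a theorem of Bellare et al. [1], it cannot be approximated within any constant factor in polynomial time unless P = NP. Its use here was suggested by the work of Dalmau et al. [4], who reduce hypergraph covering to constraint minimization problems that lack a near-unanimity polymorphism. We give an explicit gadget and do not need their theorem.

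Let $o,a,b$ be distinct nodes, where $a$ and $b$ are servers. Let $x_1,\dots,x_r$ be further nodes, with $r\ge1$. A *chain* on $x_1,\dots,x_r$ has new nodes $w_1,\dots,w_r$ and $p_1,\dots,p_{r-1}$. With $p_0=o$ and $p_r=a$, its rules are

$$
[w_j;p_{j-1},b],\qquad [w_j;x_j,a],\qquad [w_j;p_j,b]\qquad (j=1,\dots,r).
\tag{3}
$$

The node $o$ need not be a server. This will allow us to use $k+1$ terminals with only $k$ servers.

**Lemma 2.3.** *Suppose that $o,a,b$ lie in three different parts.*

*(i) If all the rules (3) are satisfied, then $x_j\not\sim o$ for some $j$.*

*(ii) If each $x_j$ lies with $o$ or with $b$, and at least one lies with $b$, then the new nodes can be placed so that all the rules (3) are satisfied.*

**Proof.** (i) Suppose that $x_j\sim o$ for all $j$. We show by induction that $p_j\sim o$, which is true for $j=0$. Let $p_{j-1}\sim o$. The first rule places $w_j$ with $o$ or $b$, and the second places it with $o$ or $a$. Hence $w_j\sim o$. The third rule now gives $p_j\sim w_j\sim o$. For $j=r$ we obtain $a\sim o$, a contradiction.

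(ii) Let $j_0$ be the first index with $x_{j_0}\sim b$. For $j<j_0$, place $w_j$ and $p_j$ with $o$. Place $w_{j_0}$ with $b$, and all other new nodes with $a$. For $j<j_0$, the nodes $w_j,p_{j-1},x_j,p_j$ all lie with $o$. For $j=j_0$, we have $w_j\sim x_j\sim b$. For $j>j_0$, the nodes $w_j,p_{j-1},p_j$ all lie with $a$. In each case the three rules are satisfied. ∎

**Lemma 2.4.** *Fix $k\ge2$ and $0<\epsilon\le1-\rho_k$. A polynomial time $(\rho_k+\epsilon)$-approximation for the $k$-server disconnection problem yields a polynomial time approximation of the hitting set problem within the factor $\binom{k+1}2\lceil k/\epsilon\rceil$.*

**Proof.** Put $P=\binom{k+1}2$ and $L=\lceil k/\epsilon\rceil$. Given $(U,\mathcal S)$, we construct one instance for each $h\in\{1,\dots,|U|\}$. Let $W=Lh$.

The instance has *terminals* $t_0,t_1,\dots,t_k$, of which $t_1,\dots,t_k$ are the servers. For $0\le i<j\le k$, give $t_i$ utility $W$ for the service of $t_j$. Then, for every triple $T=\{i<j<l\}\subseteq\{0,\dots,k\}$, set $(o,a,b)=(t_i,t_j,t_l)$. Both $a$ and $b$ are servers. Add the following for this triple:

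- for each $u\in U$, a new node $x_u^T$, joined to $o$ by an edge of cost 1;
- for each $S\in\mathcal S$, a chain on the nodes $x_u^T$, $u\in S$, with all its rules imposed with weight $PW$.

For a partition $\mathcal N$, let $H_T$ be the set of those $u\in U$ for which $x_u^T$ is separated from the node $o$ of the triple $T$. Let $\Pi$ be the sum of the penalties of all rules. By construction,

$$
z(\mathcal N)=W\sum_{i<j}\delta(t_i,t_j)-\sum_T|H_T|-PW\,\Pi.
\tag{4}
$$

Let $H^*$ be a smallest hitting set, and consider the instance with $h=|H^*|$. Put the terminals in $k+1$ different parts. For each triple, place $x_u^T$ with $b$ if $u\in H^*$, and with $o$ otherwise. By Lemma 2.3(ii), this extends to a partition with $\Pi=0$. Therefore

$$
z^*\ge PW-\binom{k+1}3h=PW\left(1-\frac{k-1}{3L}\right)\ge PW\left(1-\frac\epsilon3\right).
$$

The assumed algorithm thus yields a partition $\mathcal N$ with

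$$
z(\mathcal N)\ge(\rho_k+\epsilon)\left(1-\frac\epsilon3\right)PW>\rho_kPW=W\left\lfloor\frac{(k+1)^2}4\right\rfloor.
\tag{5}
$$

The first term of (4) is at most $PW$, and $z(\mathcal N)>0$. By Lemma 2.1, every rule is therefore satisfied, and $|H_T|<PW$ for every $T$.

If the terminals occupied at most two parts, at most $\lfloor(k+1)^2/4\rfloor$ pairs of them would be separated, contrary to (4) and (5). Hence the terminals of some triple $T$ lie in three different parts. By Lemma 2.3(i), $H_T$ meets every $S\in\mathcal S$. Its size is less than $PW=PL|H^*|$.

It suffices to run the algorithm for every $h$ and return the smallest hitting set among the sets $H_T$ obtained. ∎

**Theorem 2.5.** *For every fixed $k\ge2$ and $\epsilon>0$, the $k$-server disconnection problem has no polynomial time $(\rho_k+\epsilon)$-approximation unless* P = NP. *This holds even if all edge costs are 1 and all utilities are 0 or 1.*

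**Proof.** We may assume $\epsilon\le1-\rho_k$. The first assertion follows from Lemma 2.4 and [1].

In the instances of Lemma 2.4, all numbers are polynomially bounded, and the edges of positive cost form a connected graph. Replace each edge $(u,v)$ by $c_{uv}$ paths $u$–$y$–$v$, each with a new middle node $y$ and unit edge costs. Replace each utility $d_i^s$ by $d_i^s$ new leaves $y$, each joined to $i$ at cost 1 and having utility 1 for $s$ only. We have

$$
\delta(u,y)+\delta(y,v)\ge\delta(u,v)
\qquad\text{and}\qquad
\delta(y,s)-\delta(y,i)\le\delta(i,s),
$$

with equality if $y\sim u$ and $y\sim i$, respectively. Hence restricting a partition to the old nodes does not decrease its value, and every partition of the old nodes has an extension of the same value. The second assertion follows. ∎

For odd $k$, the $\epsilon$ can be removed by a reduction from satisfiability.

**Problem 2.6** (Satisfiability problem). *Given a Boolean formula in conjunctive normal form, with nonempty clauses, decide whether it has a satisfying assignment.*

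**Proposition 2.7.** *For every fixed $k\ge3$, it is NP-hard to distinguish instances with $z^*=\binom k2$ from instances with $z^*\le\lfloor k^2/4\rfloor$.*

**Proof.** Given a formula, take $k$ servers, and give $s_i$ utility 1 for $s_j$ whenever $i<j$. For each set of three servers, name them $o,a,b$ and make a separate copy of the following construction. For each variable, add two literal nodes $x,\bar x$, two more nodes $y,q$, and the rules

$$
[x;o,b],\quad[x;y,o],\quad[q;a,o],\quad[q;y,o],\quad[q;\bar x,a].
\tag{6}
$$

For each clause, add a chain on its literal nodes. Impose all rules with weight $\binom k2$. The value of a partition is then the number of separated pairs of servers minus $\binom k2$ times the total penalty.

Suppose that the formula has a satisfying assignment. Separate all the servers. Place $(x,\bar x,y,q)$ with $(b,o,b,o)$ if the variable is true, and with $(o,b,a,a)$ if it is false. The rules (6) are satisfied in both cases. True literals lie with $b$ and false literals with $o$, so Lemma 2.3(ii) applies to every chain. Thus $z^*=\binom k2$.

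Conversely, suppose that a partition has value greater than $\lfloor k^2/4\rfloor$. Then all rules are satisfied, and some three servers $o,a,b$ lie in different parts. Consider their copy of the construction. If $x\not\sim o$, the first two rules in (6) give $y\sim x\sim b$. The next two then give $q\sim o$, and the last gives $\bar x\sim o$. Hence the literals separated from $o$ include no complementary pair. By Lemma 2.3(i), they meet every clause, so the formula is satisfiable. ∎

For odd $k$ we have $\lfloor k^2/4\rfloor/\binom k2=\frac{k+1}{2k}=\rho_k$. This gives the following.

**Corollary 2.8.** *Let $k\ge3$ be fixed and odd. Unless* P = NP, *no polynomial time algorithm returns a solution of value strictly greater than $\rho_kz^*$ on every instance with $z^*>0$.*

We turn to the dependence of the running time on $k$. SETH [10] asserts that for every $\epsilon>0$ there is a clause length for which satisfiability on $\nu$ variables cannot be decided in time $O((2-\epsilon)^\nu)$. It is known to give lower bounds with base 2 for solving max-cut exactly under structural parameters [6, 12]. For the present problem, such a bound holds for every positive approximation factor.

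**Theorem 2.9.** *Assume SETH, and let $0<\epsilon<1$. With $k$ part of the input, no algorithm running in time $(2-\epsilon)^k$ times a polynomial in the input size decides whether $z^*>0$. In particular, no such algorithm attains a positive approximation factor.*

**Proof.** Take a formula on variables $x_1,\dots,x_\nu$. The servers are $x_1,\dots,x_\nu$ and one more node $\top$, so $k=\nu+1$. Add a node $\bot$ with utility 1 for $\top$, and the rules $[x_i;\bot,\top]$ for all $i$.

Consider a clause whose unnegated variables are $y_1,\dots,y_r$ and whose negated variables are $y'_1,\dots,y'_{r'}$. Set $p_0=\bot$ and $p'_0=\top$. Add new nodes $p_1,\dots,p_r$ and $p'_1,\dots,p'_{r'}$, the rules

$$
[p_j;p_{j-1},y_j]\quad(1\le j\le r),\qquad[p'_j;p'_{j-1},y'_j]\quad(1\le j\le r'),
$$

and an edge $(p_r,p'_{r'})$ of cost 1. Do this for every clause, and impose all rules with weight 1.

A partition has positive value exactly when $\bot\not\sim\top$, all rules are satisfied, and $p_r\sim p'_{r'}$ for every clause. When $\bot\not\sim\top$, the rules $[x_i;\bot,\top]$ say that the positions of the $x_i$ describe a truth assignment, in which $x_i$ is true if $x_i\sim\top$.

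Fix such an assignment. By induction, the rules of a clause force $p_r$ to lie with one of $\bot,y_1,\dots,y_r$. Each of these choices is feasible: keep all the $p_j$ with $\bot$, or switch to the part of $y_{j_0}$ at an index $j_0$ and stay there. Likewise, the feasible positions of $p'_{r'}$ are those of $\top,y'_1,\dots,y'_{r'}$. A common position exists exactly when some $y_j\sim\top$ or some $y'_j\sim\bot$, that is, when the clause is satisfied.

Thus $z^*>0$ if and only if the formula is satisfiable. Since the reduction is polynomial and $k=\nu+1$, the theorem follows. ∎

Finally, in the *directed* $k$-server disconnection problem, the attacker removes arcs of a digraph and gains $d_i^s$ if no directed path from $s$ to $i$ remains. We relate it to the following problem, which Garg et al. [8] proved NP-hard.

**Problem 2.10** (Directed 2-terminal cut problem). *Given a digraph with nonnegative integer arc costs, two nodes $a,b$, and an integer $\beta\ge0$, decide whether some arc set of cost at most $\beta$ meets all directed paths from $a$ to $b$ and from $b$ to $a$.*

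**Theorem 2.11.** *For every fixed $k\ge2$, it is NP-hard to decide whether the directed $k$-server disconnection problem has a positive optimum. Hence no positive factor is attainable in polynomial time unless* P = NP.

**Proof.** Since servers of zero utility can be added, we may take $k=2$. Extend an instance of Problem 2.10 by new nodes $s_1,s_2,t_1,t_2,u,v$. Add the arc $(u,v)$ with cost $\beta+1$, and the arcs

$$
(s_1,a),\ (b,t_1),\ (s_2,b),\ (a,t_2),\ (s_1,u),\ (s_2,u),\ (v,t_1),\ (v,t_2)
$$

with cost $2\beta+2$ each. The servers are $s_1,s_2$, and the only nonzero utilities are $d_{t_1}^{s_1}=d_{t_2}^{s_2}=\beta+1$.

A solution of positive value removes none of the eight displayed arcs. To gain any utility it must remove $(u,v)$. It must then gain both utilities and spend at most $\beta$ on original arcs. These arcs meet all paths from $a$ to $b$ and from $b$ to $a$. Conversely, such an arc set together with $(u,v)$ has value at least $2(\beta+1)-(\beta+1)-\beta=1$. ∎

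## 3. OPTIMAL APPROXIMATION FOR FIXED k

This section proves two guarantees. The first matches Theorem 2.5 in its factor, and Theorem 2.9 in the base of its running time.

**Theorem 3.1.** *For every $k\ge2$, a $\rho_k$-approximate solution of the $k$-server disconnection problem can be found with $2^{k-1}$ min-cut computations on networks with $n+2$ nodes.*

The second shows that Corollary 2.8 does not extend to two servers.

**Theorem 3.2.** *The 2-server disconnection problem has a polynomial time $\left(\frac23+\frac2{27(m+n)}\right)$-approximation.*

For $S\subseteq N$, let $f(S)$ be the value (2) of the partition $(S;N\setminus S)$, and let $z_2^*=\max_Sf(S)$. We allow $S=\emptyset$, so $z_2^*\ge0$. Section 3.1 recalls how to compute $z_2^*$, Section 3.2 compares it with $z^*$, and Section 3.3 treats two servers.

### 3.1. Computation of $z_2^*$

The next result is essentially Proposition 3.3 of [9]. We include the construction because Section 3.3 uses it.

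**Proposition 3.3.** *A set $S$ with $f(S)=z_2^*$ can be found with $2^{k-1}$ min-cut computations.*

**Proof.** For $Q\subseteq K$, form an undirected network $G_Q$ from $G$, with capacities $c$, by adding a source $\sigma$ and a sink $\tau$. Join each $i\in N$ to $\sigma$ with capacity $d_i(K\setminus Q)$, and to $\tau$ with capacity $d_i(Q)$. Then raise to infinity the capacities of $(\sigma,s)$ for $s\in Q$, and of $(s,\tau)$ for $s\in K\setminus Q$.

The cut with source side $S\cup\{\sigma\}$ has finite capacity exactly when $S\cap K=Q$. In that case its capacity is

$$
\sum_{i\in S}d_i(Q)+\sum_{i\notin S}d_i(K\setminus Q)+c(S;N\setminus S)=\sum_{i\in N}d_i(K)-f(S),
\tag{7}
$$

where $c(S;N\setminus S)$ is the cost of the edges of $G$ leaving $S$. A min-cut therefore maximizes $f(S)$ subject to $S\cap K=Q$. Since $f(S)=f(N\setminus S)$, it suffices to try the sets $Q\subseteq K\setminus\{s_k\}$. ∎

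### 3.2. Approximation of $z^*$ by Balanced Merging

**Proposition 3.4.** $z_2^*\ge\rho_kz^*$.

**Proof.** By Section 1.2, there is an optimal partition $(N_0;\dots;N_k)$, possibly with empty parts. Let $q=\lfloor(k+1)/2\rfloor$. Choose a $q$-element set $J\subseteq\{0,\dots,k\}$ uniformly at random, and put $S=\bigcup_{j\in J}N_j$.

Two nodes in the same part are never separated by $S$. Two nodes in different parts are separated with probability exactly

$$
\frac{2q(k+1-q)}{(k+1)k}=\rho_k.
$$

Thus, in expectation, every utility term and every cost term of (2) is multiplied by $\rho_k$. Hence $z_2^*\ge\mathbb E f(S)=\rho_kz^*$. ∎

Propositions 3.3 and 3.4 prove Theorem 3.1.

### 3.3. An Additional Step for Two Servers

Let $k=2$, and write $G_0=G_\emptyset$ and $G_1=G_{\{s_1\}}$. Let $f_0$ and $f_1$ be the maxima of $f(S)$ subject to $S\cap K=\emptyset$ and $S\cap K=\{s_1\}$, respectively.

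Fix a maximum flow in each $G_j$. Every edge then gives two opposite arcs with nonnegative residual capacities. Let $r_j(S)$ be the total residual capacity of the arcs leaving $S\cup\{\sigma\}$ in $G_j$. There are at most $m+n$ such arcs. The capacity of this cut equals the flow value plus $r_j(S)$. By (7) and the max-flow min-cut theorem [7],

$$
f(S)=f_j-r_j(S)\quad\text{whenever the cut has finite capacity in } G_j.
\tag{8}
$$

Call $\mathcal N=(N_0;N_1;N_2)$ *separating* if $s_1\in N_1$ and $s_2\in N_2$. Every pair of nodes in different parts is separated by exactly two of the sets $N_0$, $N_1$, and $N_0\cup N_1$. Hence $2z(\mathcal N)=f(N_0)+f(N_1)+f(N_0\cup N_1)$. Put

$$
Z=\tfrac12f_0+f_1\le\tfrac32z_2^*.
$$

For a separating partition, (8) gives

$$
2\bigl(Z-z(\mathcal N)\bigr)=r_0(N_0)+r_1(N_1)+r_1(N_0\cup N_1).
\tag{9}
$$

The right side is a sum of at most $\mu=3(m+n)$ residual capacities. We call the largest of them the *bottleneck* of $\mathcal N$.

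**Lemma 3.5.** *A separating partition with minimum bottleneck can be found in polynomial time.*

**Proof.** We try each finite residual capacity $\eta$ as a threshold. Call $S\subseteq N$ *$j$-closed* if no arc of residual capacity greater than $\eta$ leaves $S\cup\{\sigma\}$ in $G_j$. The intersection of two $j$-closed sets is $j$-closed. Because of the infinite capacities, a 0-closed set contains no server, and a 1-closed set contains $s_1$ but not $s_2$.

A separating partition with bottleneck at most $\eta$ exists if and only if there are 1-closed sets $A,B$ such that $X=B\setminus A$ is 0-closed. Indeed, given the partition, take $A=N_1$ and $B=N_0\cup N_1$. Given $A$ and $B$, take the partition $(X;A\cap B;N\setminus B)$.

For each $v\in N$, introduce Boolean variables $\xi_v,\beta_v,\gamma_v$, meaning $v\in X$, $v\in B$, and $v\notin A$, respectively. Each closedness requirement coming from an arc either fixes one variable or is an implication between two unnegated variables. The equation $X=B\setminus A$ is expressed by

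$$
\xi_v\Rightarrow\beta_v,\qquad\xi_v\Rightarrow\gamma_v,\qquad(\beta_v\wedge\gamma_v)\Rightarrow\xi_v\qquad(v\in N).
$$

All these conditions are Horn clauses, that is, clauses with at most one unnegated variable. A satisfying assignment, if there is one, can therefore be found in polynomial time [5]. ∎

**Proof of Theorem 3.2.** Let $\hat z$ be the value of the partition of Lemma 3.5. We return a solution of value at least $z'=\max\{z_2^*,\hat z\}$.

By Section 1.2, either $z^*=z_2^*$, and we are done, or some optimal partition is separating. In the latter case its bottleneck is at most $2(Z-z^*)$ by (9), and so is the minimum bottleneck. Applying (9) to the partition of Lemma 3.5, we obtain $Z-\hat z\le\mu(Z-z^*)$. Therefore

$$
\mu z^*\le(\mu-1)Z+\hat z\le\left(\tfrac32(\mu-1)+1\right)z'=\frac{3\mu-1}{2}\,z'.
$$

It follows that $z'\ge\frac{2\mu}{3\mu-1}z^*\ge\left(\frac23+\frac2{9\mu}\right)z^*$. Since $\mu=3(m+n)$, this is the claim. ∎

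The following procedure achieves the guarantees of both theorems. Step 2 is needed only for Theorem 3.2.

**Algorithm 3.6.**

STEP 1. For each $Q\subseteq K\setminus\{s_k\}$, compute a maximum flow and a min-cut in $G_Q$, and record the resulting partition of $N$.

STEP 2. If $k=2$, also record the partition of Lemma 3.5.

STEP 3. Take a recorded partition of largest value, and return the edges between its parts.

## 4. FURTHER RESEARCH

Unless P = NP, Theorems 2.5 and 3.1 identify $\rho_k$ as the best constant factor for every fixed $k\ge2$. A question about lower-order terms remains. An improvement that vanishes with the size of the graph is possible for $k=2$, and is NP-hard for odd $k\ge3$. We do not know which behavior occurs for even $k\ge4$.

Our reductions do not preserve planarity. Since the problem is solvable exactly on rings [14], it is natural to ask whether planar networks admit a factor larger than $\rho_k$.
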